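# Multiaccess Channels with State Known to One Encoder: No Algorithm Approximates the Discrete Memoryless Capacity Region Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user state-dependent multiaccess channel in which the encoder that knows the states non-causally carries only a common message, while the uninformed encoder also has a message of its own. Over the class of discrete memoryless channels with arbitrary finite alphabets and rational probabilities, we prove that no algorithm estimates the largest individual rate within a constant factor, even if a constant additive error is also allowed. Every computable inner or outer bound is therefore off by an unbounded factor on this class. The same holds for the capacity of the three-node relay channel. The proof is a reduction from subgroup tests. We also give explicit channels with $L$ output bits on which rate $L/2$ is achievable, while the known single-letter inner bound gives at most $3\log L+4$.

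## I. Introduction

Two encoders communicate with one decoder over a memoryless multiaccess channel (MAC) with random states. One encoder knows the state sequence in advance, and neither the other encoder nor the decoder observes it. Both encoders know a common message, and the uninformed encoder has an additional individual message. Zaidi, Kotagiri, Laneman and Vandendorpe [1] introduced this model and gave inner and outer bounds on its capacity region. This paper asks whether computable bounds for it can meet, or at least stay within a constant factor of each other.

The single-user problem was solved by Gel'fand and Pinsker [2]. When the individual message belongs to the informed encoder, the MAC also has a single-letter capacity region [3], [4]. The difficulty begins when some message is unknown to the informed encoder, as in [1], in the MAC with independent messages [5], and in the helper problem [6]. Yang, Liang, Shamai and Poor [7] improved the Gaussian outer bounds and noted that the optimality of single-letter coding was unsettled. With two differently informed encoders, single-letter random binning is known to be suboptimal [8].

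Several capacities have recently been shown to be uncomputable. Wydaeghe [9] treats Gaussian networks with many nodes. As reported in [9, Sec. 1], Peng has ruled out approximation within one bit for the discrete relay channel and the one-sided interference channel. Quantum capacity is treated in [10], starting from the subgroup tests of [11], [12], which we also use. Hardness of additive approximation leaves open whether a formula can give the right order of magnitude. For the two-user interference channel, for instance, time sharing is always within a factor of two.

We show that no constant factor can be guaranteed for the model of [1]. Given a Turing machine and an integer $\Gamma$, we construct a finite channel and a number $\ell$. The largest individual rate is at least $\ell$ if the machine halts, and at most $\ell/\Gamma$ otherwise. The main difficulty is that a code of rate $\ell/\Gamma$ may waste almost all of the channel. Our channel has many nested stages, and we show that such a code must still use one stage almost without waste on some set of channel uses.

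The result specializes to the helper problem, to independent messages, and to the relay channel. The alphabets in the construction grow with the machine and with $\Gamma$. We make no claim about fixed alphabets or about the Gaussian model of [1].

## II. Problem Setup

A channel $W$ consists of finite alphabets, a state law $Q_S$ and a transition law $W_{Y|X_1,X_2,S}$, all probabilities being rational. The states are i.i.d. The messages $W_c$ and $W_1$ are independent and uniform, and the inputs are
$$X_1^n=\phi_1(W_c,W_1),\qquad X_2^n=\phi_2(W_c,S^n).$$
The capacity region $\mathcal C$ is the closure of the set of pairs $(R_c,R_1)$ achievable with vanishing average error probability. Logarithms are binary, and $[n]=\{1,\dots,n\}$. Let
$$C(W)=\max\{R_1:(R_c,R_1)\in\mathcal C\}.$$

Fixing the best value of $W_c$ shows that $C(W)$ is the capacity of the *helper problem*, in which $X_1^n$ depends only on $W_1$ and $X_2^n$ only on $S^n$. We write $C_{\rm sc}(W)$ for the helper capacity when $X_{2,i}$ may depend only on $S^{i-1}$. Clearly $C_{\rm sc}\le C$.

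The inner bound of [1, Theorem 1] imposes
$$R_1\le\min\{I(X_1;Y|U_1,U_2),\ I(X_1,U_2;Y|U_1)-I(U_2;S|U_1)\}\tag{1}$$
for some law $Q_SP_{U_1}P_{X_1|U_1}P_{U_2|U_1,S}P_{X_2|U_1,U_2,S}W_{Y|X_1,X_2,S}$.

## III. Discrete Memoryless Case

### A. An Exponential Gap in the Inner Bound

We begin with an example that contains the basic coding idea.

**Theorem 1.** For every integer $L\ge2$ there is a channel with $|\mathcal Y|=2^L$ such that $C_{\rm sc}\ge L/2$, while every rate satisfying (1) is at most $3\log L+4$.

**Proof:** The state is $S=(h,B_1,\dots,B_L)$, where $h:\mathbb F_2^L\to[L]$ is a uniformly random map and the $B_j\in\mathbb F_2^L$ are uniform, all independently. The input $X_2=(f,A_1,\dots,A_L)$ ranges over the same alphabet. With $X_1=(d,z)\in\{0,1\}\times\mathbb F_2^L$, let
$$Y=z+B_{h(z)}\ \text{ if }d=0,\qquad Y=A_{f(z)}\ \text{ if }d=1.$$
The uninformed encoder sends $(0,z)$ and then $(1,z)$. In the second use, the informed encoder sends the first state. The two outputs add up to $z$, so $C_{\rm sc}\ge L/2$.

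If (1) allows a positive rate, then $I(U_2;S|U_1)\le L$. Condition on a value of $U_1$, so that $X_1$ is independent of $(S,U_2,X_2)$. Put $p(z)=\Pr[X_1=(0,z)]$, and call $z$ *light* if $p(z)\le L^{-3}$. Revealing whether $X_1$ has $d=1$, has $d=0$ with $z$ not light, or has $d=0$ with $z$ light costs at most $\log3$ bits. In the first two cases the conditional mutual information is at most $\log L$ and $3\log L$, respectively.

The third case contributes at most $\mathbb E\sum_j p_j(h)\Delta_j(h)$ to $I(X_1;Y|U_2)$. Here $p_j(h)$ is the total mass of the light $z$ with $h(z)=j$, and $\Delta_j(h)\in[0,L]$ is $L$ minus the entropy of $B_j$ given $U_2$ and this value of $h$. We have
$$\mathbb E\sum_j\Delta_j\le I(U_2;S),\qquad \mathbb Ep_j\le1/L,\qquad \operatorname{Var}p_j\le L^{-4}.$$
The contribution is therefore at most
$$\frac{I(U_2;S)}{L}+L\sum_j\mathbb E(p_j-1/L)^+\le\frac{I(U_2;S)}{L}+1.$$
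Averaging over $U_1$ gives $I(X_1;Y|U_1,U_2)\le\log3+3\log L+2$. ∎

### B. Inapproximability of the Capacity Region

**Theorem 2.** There is an algorithm that takes a Turing machine and an integer $\Gamma\ge1$, and outputs a finite channel $W$ and an integer $\ell\ge\Gamma$, such that:

- if the machine halts, then $C(W)\ge C_{\rm sc}(W)\ge\ell$;
- if it does not halt, then $C_{\rm sc}(W)\le C(W)\le\ell/\Gamma$.

The reduction passes through the following problem.

**Definition 1.** A *subgroup test* is a pair $(\Omega,\mathcal D)$. Here $\Omega$ is a finite subset of a finitely generated free group that contains the identity $e$, the generators and their inverses, and is closed under prefixes of reduced words. The family $\mathcal D$ is a nonempty family of subsets of $\Omega$. Under an action $\pi$ of the group on a nonempty finite set, a point $i$ *passes* if $\{\omega\in\Omega:\pi(\omega)i=i\}\in\mathcal D$.

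**Proposition 1** (Bowen, Chapman, Lubotzky and Vidick [11, Theorems 7.3 and 7.4], [12, Theorem 2.31]). From a Turing machine one can compute a subgroup test and a rational $\lambda>0$ with the following properties. If the machine halts, then all points pass in some finite action. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action.

The tests in [11] draw one of finitely many challenges at random. Requiring all challenges of positive probability at once, and enlarging the set of words, gives the form above. Adding the empty set to $\mathcal D$ changes nothing, so $\mathcal D$ may be taken nonempty.

Theorem 2 follows from Proposition 1 and the next result, which is proved in Section IV.

**Theorem 3.** From a subgroup test, a rational $\lambda>0$ and an integer $\Gamma\ge1$, one can compute a finite channel $W$ and an integer $\ell\ge\Gamma$ such that:

(a) if all points pass in some finite action, then $C_{\rm sc}(W)\ge\ell$;

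(b) if $C(W)>\ell/\Gamma$, then in some finite action the fraction of failing points is less than $\lambda$.

## IV. The MAC of a Subgroup Test

### A. Channel Model

**Frames.** A *label* is a tuple $\theta=(\Phi,(c_\omega,c'_\omega)_{\omega\in\Omega})$ with $\Phi\in\mathcal D$, $c_\omega,c'_\omega\in\{1,2,3\}$, and $c_\omega\ne c'_\omega$ whenever $\omega\notin\Phi$. A *layer* consists of the following strings in $\mathbb F_2^q$:

- four *base strings* $\xi^0,\xi^1,\xi^2,\xi^3$;
- *copy strings* $u^\omega$, $\bar u^\omega$ and $v^{\omega,c}$, for $\omega\in\Omega$ and $c\in\{1,2,3\}$.

A *frame* consists of one label and $r$ layers. In each layer, $u^\omega$ and $u^e$ must have the same first bit whenever $\omega\in\Phi$.

**Checks.** A *check* is a pair of functions of a label and a layer, written source $\to$ target. The *copy checks* are
$$\xi^0\to u^\omega,\qquad\xi^0\to\bar u^\omega,\qquad\xi^c\to v^{\omega,c}.$$
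The *sum checks* have the form
$$T(a,b,c,c'):\qquad u^a+\xi^{c}\ \to\ \bar u^{ab}+v^{b,c'}.$$
We use $T(a,b,1,1)$ whenever $a,b,ab\in\Omega$. For each $\omega\in\Omega$ we also use $T(e,\omega,c_\omega,c'_\omega)$ and $T(e,e,c'_\omega,c'_\omega)$, whose last two arguments are read from the label. Number the checks $1,\dots,m$, with the copy checks first.

**Parameters.** We choose, in this order:

1. a small rational $\delta>0$;
2. a power of two $\Lambda\ge64\Gamma/\delta$;
3. a large integer $r$;
4. a large integer $L_0\ge\Gamma$.

The proof requires each of $1/\delta$, $r$ and $L_0$ to exceed a computable function of the input and the earlier parameters. Put
$$t=\Lambda m,\qquad N_s=2^{q_s}=\Lambda^{2(t+1-s)},\qquad L_s=L_0\Lambda^s,\qquad\ell_s=rL_s,$$
and set $q=q_1$ and $\ell=\ell_0$. The *levels* $s\in[t]$ are grouped into *periods* $p\in[\Lambda]$. Level $s=(p-1)m+k$ is check $k$ of period $p$.

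**Inputs and state.**

- The uninformed input is $X_1=(z^0,\dots,z^\Lambda)$. The string $z^0$ has $\ell$ bits, and $z^p$ is $2|\Omega|$ times as long as $z^{<p}=(z^0,\dots,z^{p-1})$.
- The state contains, for each period, a map $h_p$ from the values of $z^{<p}$ to $\mathbb F_2^{4rq}$. It also contains tables $B_{s,\rho}:\mathbb F_2^{q_s}\to\mathbb F_2^{L_s}$ for $s\in[t]$ and $\rho\in[r]$. It is uniform over all such tuples.
- The informed input contains, for each period, a map $f_p$ that assigns to each value of $z^{\le p}$ the label and copy strings of a frame. It also contains tables $A_{s,\rho}$ of the same shape as $B_{s,\rho}$.

**Output.** The channel forms frame $p$ from the base strings $h_p(z^{<p})$ and from $f_p(z^{\le p})$. For $s=(p-1)m+k$, let $\alpha_{s,\rho}$ and $\beta_{s,\rho}$ be the first $q_s$ bits of the source and target of check $k$ in layer $\rho$ of that frame. Define the *pad* and the *answer*
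$$\kappa^s=\big(B_{s,\rho}(\alpha_{s,\rho})\big)_{\rho\in[r]},\qquad o^s=\big(A_{s,\rho}(\beta_{s,\rho})\big)_{\rho\in[r]}.$$
Each has $\ell_s$ bits. Put $o^0=z^0$.

The channel draws independent uniform binary matrices $G^0,\dots,G^{t-1}$. These are channel noise, unknown to both encoders. The output consists of these matrices and
$$Y^s=o^s+G^s\kappa^{>s}\quad(0\le s<t),\qquad Y^t=o^t,\tag{2}$$
where $\kappa^{>s}=(\kappa^{s+1},\dots,\kappa^t)$.

*Remark 1.* To read $z^0$, the decoder needs the pads of all levels. Only the answers of level $s$ can supply the pads of level $s$ efficiently, because lower levels have much shorter answers and higher levels have much smaller tables. Those answers are masked in turn. If the test cannot be passed, each period must therefore draw on more channel uses than the one before it.

### B. Lower and Upper Bounds on the Capacity

**Proof of Theorem 3(a):** Let $\pi$ be an action on $[n_0]$ in which all points pass. For each $\omega$, choose $c_\omega:[n_0]\to\{1,2,3\}$ so that $i$ and $\pi(\omega)i$ have different colours whenever they are different points. Label point $i$ by its stabilizer in $\Omega$, the colours $c_\omega(i)$, and $c'_\omega(i)=c_\omega(\pi(\omega)i)$.

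**Encoding:** Use $n_1+2t$ blocks of $n_0$ channel uses. In the first $n_1$ blocks, every $z^0$ carries $\ell$ fresh message bits. At position $j$ of block $k$, the string $z^p$ lists the strings $z^{<p}$ at the positions $\pi(\omega)j$, $\omega\in\Omega$, of blocks $k-1$ and $k-2$.

The informed encoder knows the maps $h_p$ of those earlier uses. It can thus choose $f_p$ so that the frame has the label of $j$ and, in each layer,
$$u^\omega_j(k)=\xi^0_{\pi(\omega)j}(k-1),\quad\bar u^\omega_j(k)=\xi^0_{\pi(\omega)j}(k-2),\quad v^{\omega,c}_j(k)=\xi^c_{\pi(\omega)j}(k-1).$$
Strings in blocks $k\le0$ are taken to be zero.

For every check, the sources in block $k$ now reappear as the targets in block $k+1$ or $k+2$, in a fixed permuted order. For $T(a,b,c,c')$, the target at position $j$ of block $k+1$ equals the source at position $\pi(b)j$ of block $k$. At each target, the informed encoder sends the state table of the corresponding source. The answer there equals that source's pad. Only past states are used.

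**Decoding:** The decoder sees $o^t$, and so learns $\kappa^t$. It removes the mask from $Y^{t-1}$, learns $\kappa^{t-1}$, and continues downwards. By induction it knows $o^s$ in the first $n_1+2s$ blocks. It therefore recovers the message without error. Letting $n_1\to\infty$ gives rate $\ell$. ∎

The converse uses Kolmogorov complexity [13], which allows us to argue about a single outcome of the code. Write $\mathsf K(a|b)$ for the complexity of $a$ given $b$, the channel, and a fixed code of length $n$. The blocklength $n$ tends to infinity with the channel fixed. We use three standard facts:

1. Fewer than $2^k$ strings $a$ have $\mathsf K(a|b)<k$, and this relation is computably enumerable.
2. A member of a set of size at most $2^k$ that is enumerable from $b$ has complexity at most $k+O(1)$ given $b$.
3. The chain rule $\mathsf K(a,b|c)=\mathsf K(a|c)+\mathsf K(b|a,c)$ holds up to $O(\log n)$ for strings of length linear in $n$.

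Below, the constant in $O(n)$ is computable from the test and $\Lambda$. The constant in $O_r(n)$ may also depend computably on $r$. Neither depends on $L_0$. All logarithmic errors are less than $n$ once $n$ is large. A restricted tuple such as $k_T$ includes a description of $T$, which costs $O(n)$ bits.

Call $b$ *random given* $c$ if $\mathsf K(b|c)\ge|b|-O(n)$. By the chain rule,
$$b\text{ random given }(a,c)\quad\Longrightarrow\quad\mathsf K(a|b,c)=\mathsf K(a|c)+O(n).\tag{3}$$

We also use a selection rule that corresponds to the blockwise-density decomposition of [14]. If $J$ minimizes $\mathsf K(k_J|\sigma)-b|J|$ over the supersets of $J'\subseteq[n]$, then
$$\mathsf K(k_J|\sigma)\le\mathsf K(k_{J'}|\sigma)+bn,\qquad\mathsf K(k_T|k_J,\sigma)\ge b|T|-O(n)\ \ \text{ for }T\cap J=\emptyset.\tag{4}$$

The first lemma is a blockwise form of the leftover hash lemma [15]. Its proof uses the device, from [16], of collecting all strings that obey the same complexity bounds.

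**Lemma 1.** Let $k=(k_j)_{j\in D}$, where $D\subseteq[n]$. Let $g=(g_j)_{j\in[n]}$ list maps with $b$ output bits, written either as arbitrary tables or as binary matrices. Suppose that $g$ is random given $(k,\sigma)$, and that $\mathsf K(k_T|\sigma)\ge b|T|-O(n)$ for all $T\subseteq D$. Then $g(k)=(g_j(k_j))_{j\in D}$ is random given $(g,\sigma)$.

**Proof:** Put $c=\mathsf K(k|\sigma)$. By the chain rule there is an integer $d=O(n)$ such that $k$ belongs to the enumerable set
$$\mathcal E=\{k':\mathsf K(k'|k'_T,\sigma)\le c-b|T|+d\ \text{ for all }T\subseteq D\}.$$
At most $2^{c-b|T|+d+1}$ members of $\mathcal E$ agree with $k$ on $T$. A member that agrees with $k$ exactly on $T$ collides with it under a uniform $g$ with probability $2^{-b(|D|-|T|)}$. The mean number of colliding members is thus at most $2^{c-b|D|+d+n+1}$.

The $g$ that exceed this bound by a factor $2^{d'}$ form an enumerable set of density at most $2^{-d'}$. Our $g$ is random, so it lies outside this set for some $d'=O(n)$. Hence
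$$\mathsf K(k|g(k),g,\sigma)\le c-b|D|+O(n).$$
By (3), $\mathsf K(k|g,\sigma)\ge c-O(n)$. The chain rule gives the claim. ∎

The second lemma is a many-valued analogue of the Friedgut–Kalai–Naor theorem [17]. Let $f$ be a finite-valued function of independent variables $\xi=(\xi_v)$. Let $a(U)=\Pr[f(\xi)=f(\tilde\xi)]$, where $\tilde\xi$ keeps the variables in $U$ and redraws the others. The Efron–Stein decomposition [18, Ch. 8] of the indicator vector of $f$ gives weights $w(T)\ge0$, summing to one, such that $a(U)=\sum_{T\subseteq U}w(T)$.

**Lemma 2.** Let $\eta=\sum_{|T|\ne1}w(T)$. Some variable $v$ has $w(\{v\})\ge1-51\eta$, and $f$ agrees with a function of $\xi_v$ with probability at least $1-51\eta$.

**Proof:** Assume $\eta<1/51$, and fix $U$. Draw four independent copies of $\xi_U$ and four of $\xi_{U^c}$. They give a $4\times4$ array of values $f_{ik}$, with indicator vectors $F_{ik}$. We have
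$$\mathbb E\|F_{11}+F_{22}-F_{12}-F_{21}\|^2=4\big(1-a(U)-a(U^c)+a(\emptyset)\big)\le4\eta,$$
and $\Pr[f_{11}=f_{22}]\le\eta$. So, except with probability $5\eta$, a given $2\times2$ subarray consists either of two distinct constant rows or of two distinct constant columns. Any one side of the subarray reveals which case holds.

A chain of five subarrays, each sharing a side with the next, joins $\{1,2\}^2$ to $\{3,4\}^2$. The independent events $\{f_{11}=f_{12}\}$ and $\{f_{33}=f_{34}\}$ therefore coincide except with probability $25\eta$. It follows that $\min\{a(U),1-a(U)\}\le25\eta$.

Now add the variables to $U$ one at a time. At some variable $v$, the value $a(U)$ jumps from at most $25\eta$ to at least $1-25\eta$. Then $w(\{v\})\ge1-51\eta$. The best guess of $f$ from $\xi_v$ succeeds with probability at least $a(\{v\})\ge w(\{v\})$. ∎

**Proof of Theorem 3(b):** Since $C(W)>\ell/\Gamma$, for arbitrarily large $n$ there is a helper code with $\lceil n\ell/\Gamma\rceil$ message bits and error probability at most $1/2$. The message $\mu$, the state sequence $S$ and the sequence $G$ of matrices are independent uniform bit strings. By counting, some correctly decoded outcome $(\mu,S,G)$ has complexity within two bits of its length.

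Fix this outcome. Each of its parts is random given the others. From now on, $z^p$, $\kappa^s$, $o^s$ and $Y^s$ denote sequences over the $n$ channel uses. Note that all the frames together take only $O_r(n)$ bits to describe.

**Step 1: The base strings are random on the active uses.** Put $b_0=4rq$. Choose $F\subseteq[n]\times\{0,\dots,\Lambda\}$ to minimize $\mathsf K(z_F)-b_0|F|$. As in (4),
$$\mathsf K(z_F)=O_r(n),\qquad\mathsf K(z_T|z_F)\ge b_0|T|-O(n)\ \ \text{ for }T\cap F=\emptyset.$$
Let $D_p$ be the set of uses $j$ such that $(j,p')\notin F$ for some $p'\le p$. These sets increase with $p$.

For $T\subseteq D_{p-1}$ we have $\mathsf K(z^{<p}_T|z_F)\ge b_0|T|-O(n)$. By (3), we may add to the condition all of $S$ except the maps $h_p$. Lemma 1 then applies to these maps. In particular, for every $I\subseteq D_{p-1}$,
$$\text{the base strings of frame }p\text{ on }I\text{ are random given }(S,z_F).\tag{5}$$

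**Step 2: The uses at which the masks can be removed.** Write $V_s=(Y^{>s},G^{>s})$. Put $\sigma_0=(V_0,\mu)$, and $\sigma_s=(V_s,o^s,\kappa^s)$ for $s\ge1$. Starting from $J_{-1}=\emptyset$, choose $J_s\supseteq J_{s-1}$ to minimize
$$\mathsf K(\kappa^{>s}_J|\sigma_s)-\ell_s|J|,\qquad0\le s<t.$$
Set $J_t=[n]$. By (4), Lemma 1 and (2),
$$Y^s\text{ outside }J_s\text{ is random given }(G^s,\sigma_s,\kappa^{>s}_{J_s}).\tag{6}$$

First take $s=0$. The decoder recovers $\mu$. By (3) and (6), omitting $Y^0$ outside $J_0$ from its observation leaves $\mu$ with conditional complexity $O(n)$. The remaining observation is computable from $S$, $G$, the frames, $z_F$, the set $J_0$, and $z^0$ on $J_0\cap D_0$. Since $\mu$ is random given $(S,G)$,
$$n\ell/\Gamma\le\ell\,|J_0\cap D_0|+O_r(n).$$
For large $L_0$, this gives
$$|J_0\cap D_0|\ge n/(2\Gamma).\tag{7}$$

Next let $E_s=\mathsf K(\kappa^{>s}_{J_s}|V_s)$. By (4), $E_0\le2n\ell_0+O(n)$. To pass from $s-1$ to $s$:

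- Remove $Y^s$ from the condition at cost $n\ell_s$, and then remove $G^s$ by (3).
- Enlarge $J_{s-1}$ to $J_s$, given $\sigma_s$, at cost $n\ell_s$ by (4).
- Remove $(o^s,\kappa^s)$ from the condition at cost $2n\ell_s$.

Thus $E_s\le E_{s-1}+4n\ell_s+O(n)$, and induction gives $E_s\le5n\ell_s$ for large $L_0$.

In particular, $\mathsf K(\kappa^s_{J_{s-1}}|V_{s-1})\le5n\ell_s/\Lambda$ for $s\in[t]$. By (3) and (6), we may omit $Y^s$ outside $J_s$ from this condition. What remains is computable from $o^s_{J_s}$, the frames, $G$, and the tables $A_{>s},B_{>s}$ of the higher levels. Removing the frames costs $O_r(n)$, and $G$ is then removed by (3). Hence
$$\mathsf K\big(\kappa^s_{J_{s-1}}\,\big|\,o^s_{J_s},A_{>s},B_{>s}\big)\le6n\ell_s/\Lambda.\tag{8}$$

**Step 3: A period without waste.** The sets $J_s$ and $D_p$ increase, so some period $p$ satisfies
$$|J_{pm}\setminus J_{(p-1)m}|+|D_p\setminus D_{p-1}|\le2n/\Lambda.$$
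Fix this period, and put $I=J_{(p-1)m}\cap D_{p-1}$. Call the elements of $I\times[r]$ *sites*. By (7), their number $M$ is at least $nr/(2\Gamma)$.

Let $s$ be a level of this period. Then $I\subseteq J_{s-1}$, and all but $2n/\Lambda$ members of $J_s$ lie in $I$ or outside $D_p$. Let $\Xi_s$ consist of $A_{>s}$, $B_{>s}$, and the answers $o^s$ outside $D_p$. It is computable from $(S,z_F)$, because $z_F$ contains $z^{\le p}_j$ for every $j\notin D_p$.

Using (8), the identity $N_{s+1}L_{s+1}=N_sL_s/\Lambda$, and $N_s\ge\Lambda^2$, we obtain
$$\mathsf K(\kappa^s_I|o^s_I,\Xi_s)\le\frac{9nrL_s}{\Lambda}\le\delta ML_s,\qquad|\Xi_s|\le\frac{3nrN_sL_s}{\Lambda}\le\delta N_sML_s.\tag{9}$$

Keep the tables and the strings $\Xi_s$ fixed, and consider all assignments of frames to the uses in $I$. Call an assignment *good* if:

- its labels are the actual labels of frame $p$; and
- the pads and answers that it selects satisfy $\mathsf K(\kappa^s_I|o^s_I,\Xi_s)\le\delta ML_s$ at all $m$ levels of the period.

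The actual assignment is good. The good assignments can be enumerated from $(S,z_F)$ and $O(n)$ further bits. By (5), their base strings therefore fill a fraction at least $2^{-O(n)}$ of $(\mathbb F_2^q)^{4M}$.

Let $\xi$ be uniform on this space, viewed as $4M$ independent variables. Let $d$ be its mean Hamming distance from the base strings of the nearest good assignment. McDiarmid's inequality [19] gives $2^{-O(n)}\le\exp(-d^2/(2M))$. Since $n\le2\Gamma M/r$, and the constant in $O(n)$ does not depend on $r$, a large $r$ ensures $d\le\delta M$.

Associate with each $\xi$ a nearest good assignment. All copy strings, sources and targets are now functions of $\xi$. The label $\theta_i$ of each site is fixed.

In the rest of the proof, constants in $O(\cdot)$ expressions involving $\delta$ or $\eta$ are computable from $\Omega$ alone. Terms $O_r(n)$ are absorbed by the choice of $L_0$.

**Step 4: Targets agree as often as sources.** Fix a level of the period, and drop its index from $N,L,A,B,\alpha,\beta$. An *entry* is a pair consisting of a site and a table argument. For a list of at most $N$ good assignments, let $\mathsf a$ and $\mathsf b$ be the sets of entries selected by their sources and by their targets. By (9),
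$$\mathsf K(B_{\mathsf a}|A_{\mathsf b})=O(\delta)NML.\tag{10}$$
The state is incompressible, so any set of $k$ entries of $B$ has complexity at least $kL-O(\delta)NML$. Hence $|\mathsf b|\ge|\mathsf a|-O(\delta)NM$.

For $\delta\le\eta\le1$, call the check *$\eta$-balanced* if there are $N$ jointly distributed points $\xi$, each uniform, for which $\mathbb E|\mathsf a|\ge(1-\eta)NM$. We claim that an $\eta$-balanced check has two properties.

*(i) The total variation distances of the laws of the $\alpha_i$ and the $\beta_i$ from uniform add up to $O(\eta)M$.*

*(ii) For every pair $(\xi,\tilde\xi)$ with uniform marginals,*
$$\sum_j\Pr[\beta_j=\tilde\beta_j]\ \ge\ \sum_i\Pr[\alpha_i=\tilde\alpha_i]-O(\sqrt\eta)M.\tag{11}$$

For (i), the fraction of values missed by $N$ samples equals the distance of their empirical law from uniform. Convexity of the distance, together with the bounds on $\mathbb E|\mathsf a|$ and $\mathbb E|\mathsf b|$, gives the claim.

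For (ii), apply (10) to a list with $|\mathsf a|\ge(1-\eta)NM$. This shows that the $NM$ entries of $A$ together have complexity at least $(1-O(\eta))NML$. Consequently, any $k$ of them have complexity at least $kL-O(\eta)NML$.

Now take two lists, with entry sets $\mathsf a_1,\mathsf b_1$ and $\mathsf a_2,\mathsf b_2$, and put $B'=B_{\mathsf a_1\cap\mathsf a_2}$. The chain rule gives
$$\mathsf K(B')+\mathsf K(A_{\mathsf b_1},A_{\mathsf b_2})\le\mathsf K(B',A_{\mathsf b_1})+\mathsf K(B',A_{\mathsf b_2})+O(n).$$
By (10), the right side is at most $(|\mathsf b_1|+|\mathsf b_2|)L+O(\delta)NML$. The left side is at least $(|\mathsf a_1\cap\mathsf a_2|+|\mathsf b_1\cup\mathsf b_2|)L-O(\eta)NML$. Therefore
$$|\mathsf b_1\cap\mathsf b_2|\ge|\mathsf a_1\cap\mathsf a_2|-O(\eta)NM.\tag{12}$$

Draw $k=\lceil\sqrt\eta N\rceil$ independent copies of $(\xi,\tilde\xi)$. Let the first members form one list and the second members the other. At a given site, a value from one pair also occurs in another pair with probability at most $2k/N$ plus the distance in (i). Since $N\ge1/\delta$, these probabilities add up to $O(\sqrt\eta)M$ over the sites.

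Thus $\mathbb E|\mathsf a_1\cap\mathsf a_2|/k$ and $\mathbb E|\mathsf b_1\cap\mathsf b_2|/k$ equal the corresponding sums in (11), up to $O(\sqrt\eta)M$. Taking expectations in (12) and dividing by $k$ proves (11).

**Step 5: The copy checks give permutations.** Consider a copy check with source $\xi^c$. Its sources differ from the prefixes of the variables $\xi^c_i$ at no more than $\delta M$ sites in expectation. Shifting all these prefixes by each of the $N$ constants shows that the check is $\delta$-balanced.

Let $a_j,w_j,\eta_j$ be the quantities of Lemma 2 for the target $\beta_j$. By (11), every set $U$ of variables satisfies
$$\sum_ja_j(U)\ge\big|\{i:\xi^c_i\in U\}\big|-O(\sqrt\delta)M.\tag{13}$$
By (i), $\sum_jw_j(\emptyset)=O(\delta)M$. For a uniformly random set $U$,
$$\mathbb E\,a_j(U)=\sum_Tw_j(T)2^{-|T|}\le\tfrac12+\tfrac34w_j(\emptyset)-\tfrac14\eta_j.$$
Together with (13), this gives $\sum_j\eta_j=O(\sqrt\delta)M$.

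Lemma 2 now assigns a variable to each site $j$. Let $U$ consist of the variables $\xi^c_i$ assigned to no site. Then $a_j(U)\le51\eta_j$ for all $j$, so (13) gives $|U|=O(\sqrt\delta)M$. After changes at $O(\sqrt\delta)M$ sites, the assignment is a bijection onto the variables $\xi^c_i$.

Hence there are a permutation $\sigma$ of the sites and maps $g_j$ such that
$$\sum_j\Pr\big[\beta_j\ne g_j(\xi^c_{\sigma(j)})\big]=O(\sqrt\delta)M.\tag{14}$$
By (i), we may also make every $g_j$ take each of its $N$ values equally often, with an error of the same order. Write $\sigma_\omega$, $\bar\sigma_\omega$ and $\tau_{\omega,c}$ for the permutations obtained from $u^\omega$, $\bar u^\omega$ and $v^{\omega,c}$.

**Step 6: The sum checks relate the permutations.** Consider $T(a,b,c,c')$. It reads shorter prefixes than any copy check, so (14) applies to all its copy strings. Up to $O(\sqrt\delta)M$ errors in expectation, source $i$ and target $j$ are each a sum of two independent uniform strings. These strings are functions of the respective pairs of variables
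$$\big\{\xi^0_{\sigma_a(i)},\ \xi^{c(\theta_i)}_i\big\}\qquad\text{and}\qquad\big\{\xi^0_{\bar\sigma_{ab}(j)},\ \xi^{c'(\theta_j)}_{\tau_{b,c'(\theta_j)}(j)}\big\}.$$
Shifting all the variables $\xi^1_i,\xi^2_i,\xi^3_i$ by a common constant shows that the check is $O(\sqrt\delta)$-balanced.

The $M$ source pairs are disjoint. Keep each of them independently with probability $1/2$, and redraw all other variables. Each idealized source is then unchanged with probability at least $1/2$. An idealized target is unchanged with probability at most $1/2+1/N$ if its pair is a source pair, and at most $1/4+1/N$ otherwise.

By (11), for all but $O(\delta^{1/4})M$ sites $j$ there is therefore a site $i$ with
$$\bar\sigma_{ab}(j)=\sigma_a(i),\qquad c'(\theta_j)=c(\theta_i),\qquad\tau_{b,c'(\theta_j)}(j)=i.\tag{15}$$

**Step 7: The action.** Write $\approx$ for equality at all but $O(\delta^{1/4})M$ sites. Put $\tau_\omega=\tau_{\omega,1}$ and $\pi_\omega=\sigma_e^{-1}\sigma_\omega$.

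The checks $T(a,b,1,1)$ give $\bar\sigma_{ab}\approx\sigma_a\tau_b$. Taking $(a,b)=(\omega,e)$ and $(e,\omega)$ gives $\tau_\omega\approx\pi_\omega\tau_e$. Substituting back, we obtain
$$\pi_{ab}\approx\pi_a\pi_b\qquad(a,b,ab\in\Omega).$$
Let $\pi$ be the action on the sites that sends each generator $g$ to $\pi_g$. Since $\pi_e$ is the identity and $\Omega$ is closed under prefixes, $\pi(\omega)\approx\pi_\omega$ for all $\omega\in\Omega$.

It remains to compare stabilizers with labels. Applied to the two colour checks for $\omega$, (15) gives
$$c_\omega(\theta_{\pi_\omega\tau_ej})\approx c'_\omega(\theta_j)\approx c'_\omega(\theta_{\tau_ej}).$$
Thus $c_\omega(\theta_{\pi_\omega i})\approx c'_\omega(\theta_i)$. Wherever this equality holds and $\omega\notin\Phi_i$, the definition of a label forces $\pi_\omega i\ne i$.

Suppose instead that $\omega\in\Phi_i$. The first bits of $u^\omega_i$ and $u^e_i$ always agree. If $\sigma_\omega(i)\ne\sigma_e(i)$, their approximations in (14) are independent uniform bits, which disagree with probability $1/2$. This can happen at only $O(\sqrt\delta)M$ sites. At the other sites with $\omega\in\Phi_i$, we have $\pi_\omega i=i$.

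Consequently, at all but a fraction $O(\delta^{1/4})$ of the sites, the stabilizer of $i$ in $\Omega$ is $\Phi_i\in\mathcal D$. We choose $\delta$ so that this fraction is less than $\lambda$. ∎

### C. Consequences and Some Special Cases

**1) The capacity region.**

**Corollary 1.** Fix $a\ge1$ and $b\ge0$. No algorithm produces, for every finite channel $W$, a number $\hat C$ such that $C(W)\le a\hat C+b$ and $\hat C\le aC(W)+b$. In particular, no algorithm approximates $\mathcal C$ within a constant factor for all such channels.

**Proof:** Apply Theorem 2. In the halting case, $\hat C\ge(\ell-b)/a$. In the other case, $\hat C\le a\ell/\Gamma+b$. Since $\ell\ge\Gamma$, these ranges are disjoint once $\Gamma>a^2+ab+b$. The algorithm would thus decide the halting problem. ∎

Every computable lower bound on $C$ therefore falls short by an unbounded factor, and every computable upper bound overshoots by an unbounded factor. This covers the outer bound of [1, Theorem 2].

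It also covers the inner bound of [1] applied to blocks of any length computable from the channel. Indeed, the maximum of (1) under the cardinality bounds of [1] is computable. It remains a lower bound on $C$ when the positivity condition in [1, Definition 1] is dropped, because if that condition fails, (1) is at most the achievable rate $I(X_1;Y|U_1)$.

**2) Independent messages and causal states.** In the model of [5], the largest rate of the uninformed encoder is again $C(W)$. With causal or strictly causal state information, the helper capacity lies between $C_{\rm sc}(W)$ and $C(W)$. Theorem 2 and Corollary 1 therefore hold for these rates as well.

**3) The relay channel.** Regard the informed encoder as a relay that observes $S_i$ at time $i$. This defines a discrete memoryless three-node relay channel whose capacity is $C_{\rm sc}(W)$. The proof of Corollary 1 then gives the following result.

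**Corollary 2.** No algorithm approximates the capacity of every finite-alphabet relay channel with rational transition probabilities within a constant factor and a constant additive error. This holds even when the relay's observation is independent of both inputs.
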